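# The Statistical Price of Convex Relaxation: Sharp Sample Complexity of Weight Decay for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples a two-layer ReLU network with weight decay needs to learn an arbitrary teacher with $k$ neurons. For Gaussian inputs in dimension $d$ and student width $R\ge k$, the answer at constant accuracy is $d\min\{R,k^4\}$. At unrestricted width, the worst-case risk from $N$ noiseless samples is $(k^4d/N)^{1/3}$. Only the teacher's output is normalized: its weights may be arbitrarily large and its neurons arbitrarily close. The lower bounds hold for every amount of weight decay when $N$ is polynomial in $d$. The upper bounds rest on a sharp, dimension-free converse to the Maurey–Barron theorem: every normalized network of width $k$ is within squared error $O(\varepsilon)$ of a network of norm $\tilde O(k^2/\varepsilon)$. For multi-head attention, we show that no polynomial sample bound of this kind exists.

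## 1 INTRODUCTION

The generalization of a neural network can be controlled by the number of its parameters or by their size. When a narrow network generates the data and a much wider one is trained with weight decay, neither control applies directly. The student has too many parameters, and the narrow teacher may have enormous weights. It is therefore important to know how many samples are lost when a constraint on width is replaced by a penalty on norm.

**Related work.** Haeffele and Vidal (2017) showed that training a positively homogeneous network of free width is equivalent to a convex problem. Tadipatri et al. (2025) used this relaxation to analyze matrix sensing, ReLU networks and attention together. Their sample complexity is nearly linear in the width $R$ of the *student*, and it assumes bounded weights. For matrix sensing, the convex problem adapts to the rank of the *teacher* (Candès and Plan, 2011), essentially because $\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. We ask what replaces this inequality for neural networks.

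Norm-based bounds (Neyshabur et al., 2015; Bach, 2017) are free of $R$, but depend on the teacher's norm, which is unbounded even for two neurons. Recovery guarantees impose geometric conditions on the teacher (Akiyama and Suzuki, 2021). Vardi and Shamir (2020) remove large weights by adding layers. Inverse inequalities for ReLU networks are known in fixed dimension (Gribonval et al., 2022) and for prescribed inner weights (Liu et al., 2026). Chen et al. (2023) treat clustered neurons by a multiscale analysis, for algorithmic purposes.

The closest lower bound is due to Ardeshir et al. (2023), who show that minimum-norm interpolation needs $\tilde\Omega(d^2)$ samples to learn parity. Like Parkinson et al. (2024), they argue that memorizing the sample is cheaper than representing the target. We follow this strategy, with an exact version of the approximate memorization scheme of Bubeck et al. (2020).

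**Paper contributions.** Informally, our results are the following.

- Width $k$ implies norm $k^2/\varepsilon$ at squared error $\varepsilon$, in every dimension. Both exponents are optimal.
- Weight decay at unrestricted width learns every width-$k$ teacher from $k^4d/\varepsilon^3$ noiseless samples, and this many are needed. Counting the teacher's parameters would give $kd/\varepsilon$.
- At constant accuracy, a sample size of order $Rd$ is necessary until $R\approx k^4$. Further width costs nothing.
- The convex relaxation of attention can fail with polynomially many samples on a teacher with $O(\log^2d)$ heads.

**Outline.** §2 formulates the problem, §3 compares width with norm, §4 gives the master theorem, and §5 derives the sample complexities. The appendices contain the proofs.

**Notation.** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the input law, and a subscript $N$ denotes the empirical version. For vectors, $\|\cdot\|$ is Euclidean. We write $[t]_+=\max(t,0)$. Constants $c,C$, and those in $\lesssim$, are universal, except that they may depend on $\alpha$ under Assumption 2. From §4 on, $\tilde O$ hides a factor $C\log^CN$.

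## 2 PROBLEM FORMULATION

We use the ReLU model of Tadipatri et al. (2025) with scalar output. We observe $N\ge\max(d,3)$ independent samples of
$$y=f^*(x)+\sigma\zeta,\qquad x\sim\mathcal N(0,I_d),\quad \zeta\sim\mathcal N(0,1),$$
with $\zeta$ independent of $x$ and $d\ge2$. A *network of width $R$* is
$$f(x)=\sum_{j=1}^Ru_j[v_j\cdot x]_+,\qquad \operatorname{cost}(f)=\sum_j|u_j|\,\|v_j\|.$$
The least cost over all representations is the convex induced regularizer $\Omega(f)$. Training minimizes
$$\mathsf{NC}=\tfrac12\|y-f\|_N^2+\lambda\Theta,\qquad \Theta=\tfrac12\sum_j\big(u_j^2+\|v_j\|^2\big).$$
We have $\operatorname{cost}(f)\le\Theta$, with equality after rescaling each neuron. For $\lambda=0$, a *global minimizer* means a width-$R$ interpolant of least $\Theta$.

**Assumption 1 (Normalization).** $\mathbb E\exp(f^*(x)^2)\le2$.

A *teacher* is a network of width at most $k$ that satisfies Assumption 1. Besides global minimizers, we treat stationary points whose polar is at most $2$.

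**Definition 1 (Certified Point).** For $\lambda>0$, parameters of any width are *certified* if
$$\langle y-f,f\rangle_N=\lambda\Theta,\qquad \sup_{\|w\|=1}\big|\langle y-f,[w\cdot x]_+\rangle_N\big|\le2\lambda .$$

The identity holds at every stationary point by homogeneity. Convexity of the loss shows that a certified point $\hat f$ satisfies
$$\tfrac12\|y-\hat f\|_N^2+\lambda\Theta\le\tfrac12\|y-g\|_N^2+2\lambda\operatorname{cost}(g)\tag{1}$$
for every network $g$. A global minimizer satisfies (1) for every $g$ of width at most $R$.

Our lower bounds for ReLU networks hold for the truncated risk
$$\mathcal R(f)=\mathbb E\min\{(f-f^*)^2,1\},$$
so they are not caused by rare large errors.

## 3 CONVEX BOUNDS FOR NARROW NETWORKS

Maurey's sampling argument approximates a network of cost $B$, to squared error $\varepsilon$, by one of cost at most $B$ and width $\lceil B^2/\varepsilon\rceil$ (Barron, 1993). Our first theorem is the converse.

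**Theorem 1 (Width Controls Norm).** *Let $\varepsilon\in(0,1]$, and let $f$ be a network of width $k$ with $\mathbb E[|f|-1]_+^2\le\varepsilon$. Put*
$$B=C\,\frac{k^2}{\varepsilon}\log^8\frac{2k}{\varepsilon}.$$
*Then there is a network $g$ of cost at most $B$ and width at most $\lceil B^2/\varepsilon\rceil$ with $\|f-g\|^2\le C\varepsilon$.*

**Proposition 1 (Sharpness).** *For every $k\ge2$ and $B>0$ there is a teacher $f^*$ such that every network $f$ of cost at most $B$ has $\mathcal R(f)\ge c\min\{1,k^2/B\}$.*

**Remarks:** The hypothesis of Theorem 1 holds whenever $f$ approximates some function bounded by one to squared error $\varepsilon$. Dividing the teacher of Proposition 1 by a logarithmic factor shows that $k^2/\varepsilon$ is optimal up to logarithms.

The difficulty in Theorem 1 is that neurons can cluster at many scales, with huge coefficients that nearly cancel. Our proof blurs each neuron by a Gaussian in parameter space. The blurred measure is the diagonal of an operator of rank at most $2k$, to which the matrix inequality of §1 applies. We then remove the blur one scale at a time. Each step loses only logarithms, because a Gaussian observation nearly identifies one of $2k$ points in any dimension.

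## 4 STATISTICAL BOUNDS

The next theorem allows noise and does not require the target to be a network.

**Theorem 2 (Master Theorem).** *Let $k\le N$ and $\varepsilon\in[1/N,1]$. Suppose Assumption 1 holds and $\|f^*-f\|^2\le\varepsilon$ for some network $f$ of width $k$. Set $\lambda=\varepsilon^2/k^2$, and suppose $\lambda\ge200\sigma\sqrt{d/N}$. With probability at least $0.9$, every certified point, and every global minimizer of width $R\ge Ck^4\varepsilon^{-3}\log^CN$, satisfies*
$$\Theta\le\tilde O\Big(\frac{k^2}{\varepsilon}\Big),\qquad \|\hat f-f^*\|^2\le\tilde O\Big(\varepsilon+\frac{k^4d}{\varepsilon^2N}\Big).$$

**Remarks:** Risk $\tilde O(\varepsilon)$ is reached once $N\gtrsim k^4d(\varepsilon^{-3}+\sigma^2\varepsilon^{-4})$. This sample size involves neither the student's width nor the teacher's weights. The bound on $\Theta$ and Proposition 1 also give a teacher with risk at least $\varepsilon/\tilde O(1)$. Hence the term $\varepsilon=k\sqrt\lambda$ is the true worst-case bias of weight decay in this range of $\lambda$.

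## 5 APPLICATIONS

We now take $\sigma=0$ and derive matching bounds. Table 1 compares them with earlier work.

**Assumption 2 (High Dimension).** For a fixed $\alpha\ge1$, we have $d\le N\le d^\alpha$ and $d\ge d_0(\alpha)$.

**Table 1:** Sample complexity for a teacher with $k$ units, up to logarithms. Accuracy is constant unless $\varepsilon$ appears.

| Model | Student width | Samples | Reference |
|---|---|---|---|
| Matrix sensing | free | $\asymp kd$ | Candès and Plan (2011) |
| ReLU, bounded weights | $R$ | $\lesssim Rd$ | Tadipatri et al. (2025) |
| ReLU | free | $\lesssim\Omega(f^*)^2d$ | Bach (2017) |
| ReLU, parity on the cube | free | $\gtrsim d^2$ | Ardeshir et al. (2023) |
| ReLU, worst teacher | free | $\asymp k^4d/\varepsilon^3$ | Corollary 1 |
| ReLU, worst teacher | $R$ | $\asymp d\min\{R,k^4\}$ | Corollary 2 |
| Attention, $k\asymp\log^2d$ | free | $>d^\alpha$ | Proposition 2 |

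**Wide ReLU networks:** The first result covers the convex relaxation itself, including minimum-norm interpolation.

**Corollary 1 (Exact Rate).** *Suppose Assumption 2 holds and $k\ge2$. Put $\varepsilon=\min\{1,(k^4d/N)^{1/3}\}$. Let $\hat f$ range over certified points and over global minimizers of width $R\ge C(N/d)\log^CN$.*

1. *For every teacher, with probability at least $0.9$, $\|\hat f-f^*\|^2\le\tilde O(\varepsilon)$ for all $\lambda\in[0,\varepsilon^2/k^2]$.*
2. *For some teacher, with probability at least $0.9$, $\mathcal R(\hat f)\ge\varepsilon/\tilde O(1)$ for all $\lambda\ge0$.*

**ReLU networks of any width:** Next we follow the sample complexity as $R$ grows.

**Corollary 2 (Saturation at $R=k^4$).** *Suppose Assumption 2 holds and $2\le k\le R$. Let $\hat f$ range over global minimizers of width $R$.*

1. *Let $\varepsilon\in(0,1)$ and $N\ge C\varepsilon^{-4}d\min\{R,k^4\}\log^CN$. There is $\lambda\ge0$ such that, for every teacher, $\mathcal R(\hat f)\le\varepsilon$ with probability at least $0.9$.*
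2. *Let $N\le d\min\{R,k^4\}/(C\log^CN)$. For some teacher, with probability at least $0.9$, $\mathcal R(\hat f)\ge c_0$ for all $\lambda\ge0$, where $c_0>0$ is universal.*

**Remarks:** Overparameterization can thus raise the sample complexity by a factor $k^3$, and by no more. The lower bounds hold for all $\lambda$ simultaneously, so tuning $\lambda$ on the data does not help.

**Multi-head attention:** Positive homogeneity alone does not give a polynomial price. Consider the attention model of Tadipatri et al. (2025) with scalar output and two tokens, rescaled so that $X\in\mathbb R^{d\times2}$ has standard Gaussian entries. A head is $v^\top X\operatorname{softmax}(X^\top z)$ with $\|z\|\le1$, and the regularizer is $\sum_j\|v_j\|$.

**Proposition 2 (Attention).** *Suppose Assumption 2 holds. There is a sum $f^*$ of $k=\lceil C\log^2N\rceil$ heads with $\mathbb E[|f^*|-1]_+^2\le N^{-2}$ and the following property. With probability at least $0.9$, for all $\lambda\ge0$, every global minimizer with $R>N$ heads has $\|\hat f-f^*\|\ge1/5$.*

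## 6 CONCLUSIONS

The convex relaxation of a model with $k$ units needs about $kd$ samples for matrices, $k^4d$ for ReLU networks, and superpolynomially many for attention. These models have the same complexity under parameter counting, so the difference comes from the relaxation.

Our results concern Gaussian inputs, scalar outputs and networks without biases. They do not address how to find a minimizer efficiently, and the logarithmic factors are not optimized. It would be interesting to determine the exact rate for noisy labels when $\lambda$ is below the noise level.

# Supplementary Materials

## A CONVEX BOUNDS FOR NARROW NETWORKS

### A.1 Preliminaries

Let $\gamma_s$ be the density of $\mathcal N(0,s^2I_d)$, and let $h_l$ be the orthonormal Hermite polynomials. The letter $Z$ denotes a standard Gaussian scalar or vector.

Put $A_\vartheta(t)=\mathbb E|t+\vartheta Z|$. Since $A_\vartheta'(t)=\mathbb E\operatorname{sign}(t+\vartheta Z)$, Gaussian integration by parts gives
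$$\sup|A_\vartheta^{(j)}|\le\vartheta^{1-j}\sqrt{(j-1)!},\qquad j\ge1.\tag{2}$$

If $F\in C^j[-1,1]$ with $j\ge3$, then
$$|F^{(a)}(0)|\le j^a\big(\sup|F|+\sup|F^{(j)}|/j!\big),\qquad a=0,1,2.\tag{3}$$
Indeed, the bracket bounds the Taylor polynomial $P$ of degree $j-1$ on $[-1,1]$. Bernstein's inequality for the trigonometric polynomial $P(\sin u)$ then gives (3).

### A.2 Blurring a Sparse Measure

Let $\nu=\sum_{j=1}^na_j\delta_{w_j}$ be a signed measure on $\mathbb R^d$. The first lemma uses the trace argument behind the Schur product inequality of Vybíral (2020).

**Lemma 1 (Rank Bound).** *For $s>0$,*
$$\|\nu*\gamma_s\|_{L^1}^2\le n\sum_{i,j}a_ia_je^{-\|w_i-w_j\|^2/(4s^2)}.$$

*Proof.* Put $\varphi_j=\sqrt{\gamma_s(\cdot-w_j)}\in L^2(\mathbb R^d,dy)$ and $M=\sum_ja_j\varphi_j\otimes\varphi_j$. Diagonalize $M=\sum_i\beta_ie_i\otimes e_i$ in the span of the $\varphi_j$. Then
$$\nu*\gamma_s=\sum_ja_j\varphi_j^2=\sum_i\beta_ie_i^2,$$
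so its $L^1$ norm is at most $\sum_i|\beta_i|\le\sqrt n\|M\|_F$. Finally, $\|M\|_F^2=\sum_{i,j}a_ia_j(\int\varphi_i\varphi_j)^2$ and $\int\varphi_i\varphi_j=e^{-\|w_i-w_j\|^2/(8s^2)}$. ∎

To remove the blur, define
$$\mathcal H_t=\{h\in C^2(\mathbb R^d):|h|\le1,\ \|\nabla^2h\|_{\rm op}\le t^{-2}\},\qquad D(t)=\sup_{h\in\mathcal H_t}\int h\,d\nu.$$

**Lemma 2 (Change of Scale).** *With $L=C\log^2(2n)\ge1$, for all $0<s\le t$,*
$$D(t)\le2\|\nu*\gamma_s\|_{L^1}+L(s/t)^2D(s).$$

*Proof.* Rescale so that $t=1$, and fix $h\in\mathcal H_1$. Taylor's formula gives $\|\nabla h\|\le2$. Let
$$T_i(y)=h(w_i)+\nabla h(w_i)\cdot(y-w_i),$$
and let $J=J(y)$ index a point $w_J$ nearest to $y$. Let $b(y)$ be $T_J(y)$ clipped to $[-2,2]$, and put $F=b*\gamma_s$. Then
$$\int F\,d\nu\le2\|\nu*\gamma_s\|_{L^1}.\tag{4}$$

**Estimating $h-F$.** Suppose $\|w-w_i\|\le s\sqrt{\log(2n)}$, and let $y=w+sZ$. Consider the unit vectors $e$ in the directions of the nonzero vectors among
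$$w_j-w_i,\qquad \nabla h(w_j)-\nabla h(w_i),\qquad \nabla h(w_i)\qquad(j\le n).$$
Let $\xi$ be the maximum of $|e\cdot(y-w_i)|$ over them. There are at most $2n+1$ directions, so $\mathbb E\xi^4\lesssim s^4\log^2(2n)$.

The inequality $\|y-w_J\|\le\|y-w_i\|$ gives $\|w_J-w_i\|^2\le2(w_J-w_i)\cdot(y-w_i)$. Hence $\|w_J-w_i\|\le2\xi$, and
$$|T_J(y)-T_i(y)|\le|T_J(w_i)-h(w_i)|+\big|(\nabla h(w_J)-\nabla h(w_i))\cdot(y-w_i)\big|\le4\xi^2.$$
Clipping changes $T_i(y)$ by at most $[2\xi-1]_+\le\xi^2$. Therefore $|b(y)-T_i(y)|\le5\xi^2$.

Since $T_i*\gamma_s=T_i$, for every unit vector $e$ we have
$$\partial_e^a(F-T_i)(w)=s^{-a}\sqrt{a!}\;\mathbb E\big[(b-T_i)(y)\,h_a(e\cdot Z)\big].$$
Apply Cauchy–Schwarz here and Taylor's formula to $h-T_i$. This gives, in operator norm,
$$\|\nabla^a(h-F)(w)\|\lesssim s^{2-a}\log(2n),\qquad a=0,1,2.\tag{5}$$

**Cutting off.** Put $r_j=\|w-w_j\|/s$ and $S(w)=\sum_je^{-r_j^2}$. Let $\chi$ be the composition of $S$ with a fixed smooth step that equals $0$ below $1/2$ and $1$ above $1$. Then $\chi(w_j)=1$ for all $j$, and (5) holds on the support of $\chi$.

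Where $S\le1$, splitting the sum at $r_j^2=2\log(2n)$ gives $\sum_jr_j^2e^{-r_j^2}\lesssim\log(2n)$. Consequently
$$\|\nabla\chi\|^2+\|\nabla^2\chi\|_{\rm op}\lesssim s^{-2}\log(2n).$$
By (5) and the product rule, $\chi(h-F)\in Ls^2\mathcal H_s$. This function agrees with $h-F$ on the support of $\nu$, so $\int(h-F)\,d\nu\le Ls^2D(s)$. Adding (4) proves the lemma. ∎

### A.3 Proof of Theorem 1

Since $[t]_+=(t+|t|)/2$, we can write
$$f(x)=b\cdot x+f_{\rm ev}(x),\qquad f_{\rm ev}(x)=\int|w\cdot x|\,d\nu(w),$$
where $\nu=\sum_ja_j\delta_{w_j}$ is invariant under $w\mapsto-w$ and is supported on $n\le2k$ unit vectors. The two parts are orthogonal, and $\|f\|\le2$, so $\|b\|\le2$. Let $f_l$ be the Hermite component of $f$ of degree $l$. Put $\theta=\varepsilon/k$.

**Step 1: High frequencies have little mass.** Let $x_u=x\cos u+Z\sin u$, and let $\bar f$ be $f$ clipped to $[-1,1]$. On the circle, $u\mapsto f(x_u)$ consists of at most $2k$ sinusoidal arcs, each with at most three monotone pieces. Hence $\bar f(x_u)$ has total variation at most $12k$, and
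$$\frac1{2\pi}\int_0^{2\pi}|\bar f(x_{u+\theta})-\bar f(x_u)|^2du\le4k\theta=4\varepsilon.$$
The law of $(x_u,x_{u+\theta})$ does not depend on $u$, and $\|f-\bar f\|^2\le\varepsilon$. Thus $\mathbb E(f(x_\theta)-f(x))^2\le16\varepsilon$. Equivalently,
$$\sum_l(1-\cos^l\theta)\|f_l\|^2\le8\varepsilon,\qquad\text{and so}\qquad\sum_l\min\{1,l\theta^2\}\|f_l\|^2\lesssim\varepsilon.\tag{6}$$

**Step 2: Bounding the blurred measure.** Let $E_l=\sum_{i,j}a_ia_j(w_i\cdot w_j)^l\ge0$. It vanishes for odd $l$. For even $l$, the Hermite expansion of $|t|$ gives
$$\|f_l\|^2=c_l^2E_l,\qquad c_l^2=\frac{2}{\pi}\,\frac{2^{-l}\binom l{l/2}}{(l-1)^2}\gtrsim(l+1)^{-5/2}.$$

Let $s\le\theta$ and $m=1/(2s^2)$. On unit vectors, the kernel of Lemma 1 is $e^{-m}e^{m\,w_i\cdot w_j}$. The norm $\|\nu*\gamma_s\|_{L^1}$ is nonincreasing in $s$, so we may average Lemma 1 over smaller scales:
$$\|\nu*\gamma_s\|_{L^1}^2\le2k\sum_l\pi_lE_l,\qquad \pi_l=\frac1m\int_m^{2m}e^{-u}\frac{u^l}{l!}\,du.$$

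We have $m\pi_l\le\mathbb P(\mathrm{Poisson}(2m)>l)$. For $l\ge1$, Markov's inequality for the third moment bounds this by $C\min\{1,(m/l)^3\}$. For even $l\ge2$ it follows that
$$\pi_l/c_l^2\lesssim m^{3/2}\min\{1,l/m\}\lesssim m^{3/2}\min\{1,l\theta^2\}.$$
The term $l=0$ is $O(1/m)=O(m^{3/2}\varepsilon)$. By (6),
$$\|\nu*\gamma_s\|_{L^1}\lesssim\sqrt{k\varepsilon}\,s^{-3/2},\qquad 0<s\le\theta.$$

**Step 3: Summing over scales.** Let $t\le\theta$ and $\rho=(2L)^{-2}$. Apply Lemma 2 along the scales $t,\rho t,\rho^2t,\dots$. The remainder tends to zero, because $D\le\sum_j|a_j|$ and $L\rho^2<1$. Since $L\rho^{1/2}=1/2$,
$$D(t)\lesssim\sqrt{k\varepsilon}\sum_{i\ge0}(L\rho^2)^i(\rho^{i+1}t)^{-3/2}\lesssim L^3\sqrt{k\varepsilon}\,t^{-3/2}.\tag{7}$$

**Step 4: Testing against a dual function.** Let $p\in L^2$ be positively homogeneous of degree one, with $\|p\|=1$. Denote its polar by
$$\eta=\sup_{\|w\|=1}|\langle p,[w\cdot x]_+\rangle|.$$
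Put $\vartheta=\sin\theta$, and for $w\in\mathbb R^d$ define
$$\phi(w)=\mathbb E\big[p(x)|w\cdot x|\big],\qquad \psi(w)=\mathbb E\big[p(x)A_\vartheta(\cos\theta\;w\cdot x)\big].$$
Then $\int\psi\,d\nu=\mathbb E[p(x)f_{\rm ev}(x_\theta)]$. By (6), this differs from $\langle p,f_{\rm ev}\rangle$ by at most $\sqrt{8\varepsilon}$. Hence
$$\langle p,f\rangle\le4\eta+\sqrt{8\varepsilon}+\int\psi\,d\nu.\tag{8}$$

We first bound the size of $\psi$. Write $x=r\bar x$ with $r=\|x\|$, so that $r$ and $\bar x$ are independent. Then
$$A_\vartheta(\cos\theta\;w\cdot x)=\mathbb E_Z\big|(r\cos\theta\;w+\vartheta Z)\cdot\bar x\big|.$$
Using $p(x)=rp(\bar x)$, $\mathbb Er^2=d$ and $|\phi(w)|\le2\eta\|w\|$, we obtain
$$|\psi(w)|=\Big|\mathbb E\Big[\frac rd\,\phi(r\cos\theta\;w+\vartheta Z)\Big]\Big|\le2\eta(\|w\|+1).$$

Next we bound its derivatives. For a unit vector $e$, (2) and $\mathbb E(e\cdot x)^{2j}\le2^jj!$ give $|\partial_e^j\psi|\le\vartheta^{1-j}2^{j/2}j!$. Apply (3) to $u\mapsto\psi(w+u\vartheta e/3)$. For $\|w\|\le2$ and $j\ge3$,
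$$|\partial_e^a\psi(w)|\le(3j/\vartheta)^a(8\eta+2^{-j}),\qquad a=0,1,2.$$

Multiply $\psi$ by a fixed smooth radial cutoff that equals $1$ on the unit ball and $0$ outside radius $2$. The product lies in $C(\eta+2^{-j})\mathcal H_t$, where $t=\vartheta/(3j)$. By (7),
$$\int\psi\,d\nu\lesssim(\eta+2^{-j})\,L^3j^{3/2}\,k^2/\varepsilon.$$
Choose $j=\lceil C\log(2k/\varepsilon)\rceil$. Then (8) becomes
$$\langle p,f\rangle\le B\eta+C\sqrt\varepsilon.\tag{9}$$

**Step 5: Duality.** Let $g_0$ be the projection of $f$ onto the $L^2$ closure of the convex set of networks of cost at most $B$. If $f\ne g_0$, put $p=(f-g_0)/\|f-g_0\|$. This function is homogeneous, being an $L^2$ limit of networks. The projection property gives $\langle p,g_0\rangle=B\eta$. By (9),
$$\|f-g_0\|=\langle p,f-g_0\rangle\le C\sqrt\varepsilon.$$
Approximate $g_0$ within $\sqrt\varepsilon$ by a network of cost at most $B$, and reduce its width by Maurey's argument. ∎

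### A.4 Proof of Proposition 1

Let $\kappa=\lfloor k/2\rfloor$ and $\tau=\min\{1/(6\kappa),\kappa/(60B)\}$. Define
$$f^*(x)=\frac1{2\tau}\sum_{j=1}^\kappa(-1)^j\Big(\big[x_2-\tfrac j\kappa x_1\big]_+-\big[x_2-(\tfrac j\kappa+\tau)x_1\big]_+\Big).$$
This is $x_1/2$ times the average over $t\in[0,\tau]$ of $\sum_j(-1)^j\mathbf 1\{x_2>(j/\kappa+t)x_1\}$. The indicators are monotone in $j$. Hence $|f^*|\le|x_1|/2$, and Assumption 1 holds.

Fix $x_1\in[1,2]$ and $x_3,\dots,x_d$. Regard $F=f/x_1$ and $F^*=f^*/x_1$ as functions of $u=x_2/x_1$. The total variation of $F'$ is at most $B$. The function $F^*$ is constant except for ramps of height $\pm1/2$ on the intervals $j/\kappa+[0,\tau]$.

Call $j$ *good* if each of the intervals
$$j/\kappa+[-3\tau,-2\tau],\qquad j/\kappa+[-\tau,0],\qquad j/\kappa+[\tau,2\tau]$$
contains a point where $|F-F^*|\le1/20$. The two consecutive chords of $F$ through these points have absolute slopes at most $1/(10\tau)$ and at least $2/(15\tau)$. So $F'$ varies by at least $1/(30\tau)$ on $j/\kappa+[-3\tau,2\tau]$.

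These windows are disjoint, so at most $30\tau B\le\kappa/2$ indices are good. Therefore $|f-f^*|>1/20$ on a set of $x_2\in[0,3]$ of length at least $\kappa\tau/2$. Integrating gives $\mathcal R(f)\gtrsim\kappa\tau\gtrsim\min\{1,k^2/B\}$. ∎

## B STATISTICAL BOUNDS

We use the following case of Theorem 1 of Srebro et al. (2010). Suppose a class of functions is bounded by $K$ and has Rademacher complexity at most $\mathfrak R$ on every sample of size $N$. Then, with probability at least $0.995$, all its members satisfy
$$\|h\|^2\le2\|h\|_N^2+C\big(\mathfrak R^2\log^3N+K^2/N\big).\tag{10}$$

**Lemma 3 (Concentration of Norms).** *With probability at least $0.99$, every network $h$ satisfies*
$$\|h\|^2\lesssim\|h\|_N^2+\operatorname{cost}(h)^2\,\frac{d\log^4N}{N}.$$

*Proof.* We may take cost one and unit inner weights. Let $K=C\sqrt{\log N}$, and split $h=h'+h''$ according to $[t]_+=\min\{[t]_+,K\}+[t-K]_+$.

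The clipped neurons have pseudo-dimension at most $d$. By Dudley's bound, their absolutely convex hull has $\mathfrak R\lesssim K\sqrt{d/N}$, so (10) applies to $h'$.

Gaussian tails give $\|h''\|\le1/N$. For a fixed unit $w$, the quantity $(\sum_i[w\cdot x_i-K]_+^2)^{1/2}$ has mean at most one and is $1$-Lipschitz in the data. Gaussian concentration and a union bound show that it is $O(\sqrt{d\log N})$ on a $1/N$-net of the sphere. The data matrix has operator norm $O(\sqrt N)$, so the bound extends to all unit $w$. Thus $\|h''\|_N^2\lesssim d\log N/N$ with probability at least $0.995$. The triangle inequality completes the proof. ∎

**Proof of Theorem 2.** For $K=C\sqrt{\log N}$, Assumption 1 and $\|f-f^*\|^2\le\varepsilon$ give $\mathbb E[|f|-K]_+^2\le3\varepsilon$. Apply Theorem 1 to $f/K$ with accuracy $3\varepsilon/K^2$. We obtain a deterministic network $g$ with
$$\|g-f^*\|^2\lesssim\varepsilon,\qquad \operatorname{cost}(g)=\tilde O(k^2/\varepsilon),\qquad \operatorname{width}(g)=\tilde O(k^4/\varepsilon^3).\tag{11}$$
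By Markov's inequality, $\|g-f^*\|_N^2\lesssim\varepsilon$ with probability at least $0.99$.

The contraction inequality gives $\mathbb E\sup_{\|w\|=1}|\langle\zeta,[w\cdot x]_+\rangle_N|\le2\sqrt{d/N}$. So, with probability at least $0.98$, every network $h$ satisfies $|\langle\sigma\zeta,h\rangle_N|\le\frac\lambda2\operatorname{cost}(h)$. Expanding the squares in (1) now yields
$$\|\hat f-f^*\|_N^2+\lambda\Theta\le\|g-f^*\|_N^2+5\lambda\operatorname{cost}(g)=\tilde O(\varepsilon).$$
This proves the bound on $\Theta$. Lemma 3, applied to $\hat f-g$, gives
$$\|\hat f-f^*\|^2\lesssim\varepsilon+\|\hat f-f^*\|_N^2+(\Theta+\operatorname{cost}(g))^2\,\frac{d\log^4N}N,\tag{12}$$
which proves the risk bound. ∎

## C APPLICATIONS

Throughout, Assumption 2 holds. Let $G$ be the matrix of cosines between $N$ independent isotropic Gaussian vectors. With probability $1-o(1)$ as $d\to\infty$, their norms are all $1+o(1)$ times the typical value, and $|G_{ij}|\lesssim\sqrt{\log N/d}$ for $i\ne j$. On this event, for fixed $l>2\alpha+1$, the entrywise power $G^{\circ l}$ satisfies
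$$\|G^{\circ l}-I\|\le1/2\quad\text{as an operator on both }\ell_2\text{ and }\ell_\infty.\tag{13}$$

### C.1 Exact Memorization

For $r\in\mathbb R^N$, put $Q(r)=\|r\|_2/\sqrt d+\|r\|_\infty$.

**Lemma 4 (Memorization).** *With probability at least $0.99$, every $r\in\mathbb R^N$ is interpolated on the sample by a network of width $\tilde O(N/d)$ and cost $\tilde O(Q(r))$.*

*Proof.* By homogeneity we may rescale the inputs to have $\|x_i\|=\sqrt d$. This changes $Q(r)$ by a constant factor. Let $K=C\sqrt{\log N}$ and
$$\mathcal W=\{w:\|w\|\le K,\ \max_i|w\cdot x_i|\le K\}.$$
For $C$ large, $w\sim\mathcal N(0,I/d)$ lies outside $\mathcal W/3$ with probability at most $N^{-20}$.

**Step 1: Small cost.** We claim that $r_i=\sum_ja_j|w_j\cdot x_i|$ for some $w_j\in\mathcal W$ with $\sum_j|a_j|=\tilde O(Q(r))$. By duality, it suffices to prove $q\cdot r\le\tilde O(Q(r))$ for every $q\in\mathbb R^N$ with
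$$\sup_{w\in\mathcal W}\Big|\sum_iq_i|w\cdot x_i|\Big|\le1.$$

Put $\psi(w)=\sum_iq_iA_1(w\cdot x_i)$. This equals $\mathbb E\sum_iq_i|(w+w')\cdot x_i|$ with $w'\sim\mathcal N(0,I/d)$. For $w\in\mathcal W/3$, $e\in\mathcal W/K$ and $|u|\le1$, splitting on the event $w'\in\mathcal W/3$ gives
$$|\psi(w+ue)|\le1+KN^{-10}\|q\|_1.$$
By (2) and (3) with $j=\lceil C\log N\rceil$,
$$|\nabla\psi(w)\cdot e|\le\tilde O\big(1+N^{-10}\|q\|_1\big).\tag{14}$$
For $w\notin\mathcal W/3$ we use the trivial bound $|\nabla\psi(w)\cdot e|\le\|q\|_1$.

Fix an odd $l>2\alpha+1$. The Hermite coefficient $b_l=\mathbb E[A_1'(Z)h_l(Z)]$ is nonzero, since $A_1''$ is twice the Gaussian density. Define
$$\beta=b_l^{-1}\big(G^{\circ(l+1)}\big)^{-1}r,\qquad v(w)=\frac1d\sum_j\beta_jh_l(w\cdot x_j)\,x_j.$$
For $w\sim\mathcal N(0,I/d)$, Hermite orthogonality gives $\mathbb E[A_1'(w\cdot x_i)\,v(w)\cdot x_i]=r_i$. Thus
$$q\cdot r=\mathbb E[\nabla\psi(w)\cdot v(w)].$$
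By (13),
$$\mathbb E\|v(w)\|^2=\frac{\beta^\top G^{\circ(l+1)}\beta}d\lesssim Q(r)^2,\qquad \mathbb E(v(w)\cdot x_i)^2\le\frac32\sum_j\beta_j^2G_{ij}^2\lesssim Q(r)^2\log N.$$

Let $M(w)=\max\{\|v(w)\|,\max_i|v(w)\cdot x_i|\}$. Each $v(w)\cdot x_i$ is a polynomial of degree $l$. Gaussian hypercontractivity with exponent $2\log N$ therefore gives $(\mathbb EM^2)^{1/2}=\tilde O(Q(r))$. Using $e=v(w)/M(w)$ in (14) and in the trivial bound, Cauchy–Schwarz yields
$$q\cdot r\le\tilde O(Q(r))\big(1+N^{-10}\|q\|_1\big).$$
This holds for every $r$. The choice $r=\operatorname{sign}q$ shows that $\|q\|_1=\tilde O(\sqrt N)$, and the claim follows.

**Step 2: Small width.** Sample $m$ atoms from this representation. They are bounded by $K$ on the data. By Hoeffding's inequality, some outcome has cost $\tilde O(Q(r))$ and leaves a residual $r'$ with $\|r'\|_\infty\le\tilde O(Q(r))/\sqrt m$.

Since $Q(r')\le2\sqrt{N/d}\,\|r'\|_\infty$, a choice $m=\tilde O(N/d)$ gives $Q(r')\le Q(r)/2$. Repeating on the residual $O(\log N)$ times leaves a residual $\bar r$ with $\|\bar r\|_\infty\le N^{-10}Q(r)$.

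**Step 3: Exact fit.** We finish with the slab construction of Baum (1988). Split the indices into at most $4N/d$ fixed groups $S$ of size at most $d/2$. Choose a unit vector $w_S$ orthogonal to the inputs of $S$, depending only on them. With probability $1-o(1)$, we have $|w_S\cdot x_i|\ge N^{-3}$ for all $i\notin S$, and each group's data matrix has least singular value at least one.

Choose $v$ with $v\cdot x_i=[\bar r_i]_+$ on $S$ and $\|v\|\le\sqrt N\|\bar r\|_\infty$. With $\tau=N^{-4}/\|\bar r\|_\infty$, the network
$$\tau^{-1}\big([(w_S+\tau v)\cdot x]_++[(w_S-\tau v)\cdot x]_+-2[w_S\cdot x]_+\big)$$
equals $[\bar r_i]_+$ on $S$ and vanishes on the other inputs. Treat the negative part in the same way. In total this adds $O(N/d)$ neurons and cost $O(N^5\|\bar r\|_\infty)=O(Q(r))$. ∎

### C.2 Two-Layer ReLU Networks

**Proof of Corollary 1.** If $\varepsilon<1$, then $k^2/\varepsilon=\sqrt{N\varepsilon/d}$, and we take $g$ from (11). If $\varepsilon=1$, take $g=0$. In both cases $g$ has width $\tilde O(N/d)$, cost $\tilde O(\sqrt{N\varepsilon/d})$, and $\|g-f^*\|^2\lesssim\varepsilon$.

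Let $r_i=y_i-g(x_i)$. By Markov's inequality and sub-Gaussian tails, with probability at least $0.98$,
$$\|r\|_2^2\lesssim N\varepsilon,\qquad \|r\|_\infty\lesssim(1+\operatorname{cost}(g))\sqrt{\log N}.$$
Adding the network of Lemma 4 to $g$ gives an interpolant of width $\tilde O(N/d)$ and cost at most
$$B=\tilde O\big(\sqrt{N\varepsilon/d}\big)\le\tilde O(k^2/\varepsilon).$$
The number $B$ does not depend on the teacher. By (1), or by definition when $\lambda=0$,
$$\Theta\le2B,\qquad \|\hat f-f^*\|_N^2\le4\lambda B\qquad\text{for all }\lambda\ge0.$$
Part 1 now follows from (12). For part 2, take the teacher of Proposition 1 with cost bound $2B$. ∎

**Proof of Corollary 2.** For part 1, let $\varepsilon'=\varepsilon/(C\log^CN)$. Let $R_0=\tilde O(k^4/\varepsilon^3)$ be the width required by Theorem 2 at accuracy $\varepsilon'$. If $R\ge R_0$, that theorem gives the claim.

If $R<R_0$, take $\lambda=0$. The sets $\{f>f^*\}$ and $\{f<f^*\}$, for $f$ of width $R$, form a class of VC dimension $O(Rd\log(Rd))$ (Bartlett et al., 2019). For $\hat f$, both sets miss the sample. The realizable VC bound then gives, with probability at least $0.9$,
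$$\mathcal R(\hat f)\le\mathbb P(\hat f\ne f^*)\le\tilde O(Rd/N).$$
This is at most $\varepsilon$, because $R\le\min\{R,k^4\}R_0/k^4$.

For part 2, take the teacher of Proposition 1 with $B=2k^2$. By Lemma 4, with probability at least $0.9$, its labels have an interpolant of width $\tilde O(N/d)\le R$ and cost $\tilde O(\sqrt{N/d})\le k^2$. Hence $\Theta\le2k^2$ for every $\lambda\ge0$, and Proposition 1 applies. ∎

### C.3 Multi-Head Attention

**Proof of Proposition 2.** Let $\bar x$ and $u$ be half the sum and half the difference of the two tokens. They are independent $\mathcal N(0,I/2)$ vectors, and a head equals
$$v\cdot\bar x+(v\cdot u)\tanh(z\cdot u).$$
Let $t$ be the first coordinate of $u$. Put $\omega=\log N$ and $F=(1-\cos\omega t)/2$.

**The teacher.** The Taylor polynomial $P$ of $F$ of degree $2k-2$ satisfies $\|P-F\|\le(C\omega^2/k)^k\le1/(2N)$. All odd Taylor coefficients of $\tanh$ are nonzero. Solving a Vandermonde system therefore gives coefficients $a_j=O(\delta^{3-2k})$ such that
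$$\sum_{j=1}^{k-1}a_j\,t\tanh(j\delta t)=P(t)+O(\delta^2t^{2k})\qquad(\delta\to0),$$
uniformly in $t$. One more head with $z=0$ cancels the terms in $\bar x$. For small $\delta$ we obtain a sum $f^*$ of $k$ heads with $\|f^*-F\|\le1/N$. Since $|F|\le1$, it has the stated normalization.

**Memorization.** Let $u_i$ be the value of $u$ on sample $i$. Suppose $q\in\mathbb R^N$ has inner product at most one with the sample values of every head with $\|v\|\le1$. Subtracting the head with $z=0$ gives
$$\Big\|\sum_iq_i\tanh(z\cdot u_i)u_i\Big\|^2\le4\qquad\text{for }\|z\|\le1.\tag{15}$$

Take $z\sim\mathcal N(0,I/(2d))$, so that each $z\cdot u_i$ has variance $1/4+o(1)$. The function $\tanh(Z/2)$ is not a polynomial, so it has a nonzero Hermite coefficient of some degree $l>2\alpha+1$. Expand the expectation of the left side of (15) by Hermite degree. All terms are nonnegative, and by (13) the term of degree $l$ is at least $cd\|q\|^2$.

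The event $\|z\|>1$ contributes at most $e^{-cd}Nd\|q\|^2$ to this expectation. Hence $\|q\|\lesssim1$. By duality and Carathéodory's theorem, the labels have an interpolant with at most $N+1$ heads and regularizer $O(\|y\|_2)$. This is $O(\sqrt N)$ with probability at least $0.99$. Every global minimizer therefore has $\sum_j\|v_j\|\lesssim\sqrt N$.

**Failure to learn.** The function $\tanh$ is bounded on the strip $|\operatorname{Im}|\le1$. Shifting the contour from $t$ to $t+i$ shows that a head has inner product at most $Ce^{-\omega}\|v\|$ in absolute value with $\cos\omega t$. Thus $\langle\hat f,\cos\omega t\rangle=O(N^{-1/2})$, whereas $\langle f^*,\cos\omega t\rangle=-1/4+o(1)$. It follows that $\|\hat f-f^*\|\ge1/5$. ∎
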